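# ON ESTIMATING HOW DIFFICULT A DENSITY IS FOR THE KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The asymptotic $L_1$ error of the optimally tuned kernel estimate is proportional to a functional $Q(f)$ of the density. Devroye and Wand suggested that a surrogate, $B(f)=(\int\sqrt f)^{4/5}(\int|f''|)^{1/5}$, is much easier to estimate. We show that in the minimax sense the reverse is true. For densities on $[0,1]$ in a Hölder ball of known radius and known smoothness $s>2$, the minimax rate for $Q(f)$ is $n^{-r}$ up to logarithmic factors, where $r=\min\{(s-2)/5,\ s/(2s+2)\}$. The same holds for the constant in the asymptotically optimal smoothing factor. For $B(f)$ the exponent is $(s-2)/(2s+1)$, which is smaller for every $s>2$. When $s>2+\sqrt{5/2}$, the worst-case rate for $Q$ beats even the local minimax rate for $B$ at every density in the interior of the ball.

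MATHEMATICS SUBJECT CLASSIFICATIONS: Primary: 62G07. Secondary: 62G05, 62G20, 62C20.

## 1. Introduction.

Suppose that $X_1,\ldots,X_n$ are drawn independently from a univariate density $f$, and let

$$f_{nh}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),$$

where $K$ is a bounded symmetric density with compact support. Put $\alpha^2=\int K^2$ and $\beta=\int x^2K(x)\,dx$, and let $N$ be standard normal. If $f$ has compact support and two continuous derivatives, then

$$n^{2/5}\inf_{h>0}\mathbf E\int|f_{nh}-f|\to(\alpha^4\beta/2)^{1/5}\,Q(f),\qquad Q(f)=\inf_{u>0}\,u^{-1/5}\int\mathbf E\big|N\sqrt f-uf''\big|$$

(Devroye and Györfi, 1985; Hall and Wand, 1988). The infimum is attained at a single point $U(f)$, and the asymptotically optimal smoothing factor is $(2\alpha U(f)/\beta)^{2/5}n^{-1/5}$.

Devroye and Wand (1993) extended this limit to a much larger class of densities. They also compared $Q$ with

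$$B(f)=S(f)^{4/5}V(f)^{1/5},\qquad S(f)=\int\sqrt f,\quad V(f)=\int|f''| ,$$

which satisfies $1.028\,B\le Q\le1.377\,B$. In their Section 3 they recommend $B$ for data-based work. They expect $S$ and $V$ to be simple to estimate, and they regard the minimization over $u$ as an obstacle.

We ask how well these quantities can be estimated by any method. It turns out that the minimization costs nothing, and that passing from $Q$ to $B$ loses a power of $n$. The integrand of $V$ is singular wherever $f''$ vanishes. In $Q$, the normal variable smooths out this singularity except where $f$ vanishes too, and in such places the data are less noisy.

Hall and Wand (1988) gave a consistent plug-in estimate of the optimal smoothing factor, and Berlinet and Devroye (1994) studied a rule based on $S$ and $V$. We know of no earlier minimax result for $Q$ or $U$. The $L_2$ counterpart concerns $\int f''^2$ and was treated by Bickel and Ritov (1988) and Hall and Marron (1991). Birgé and Massart (1995) and Laurent (1997) deal with integrals of smooth functions of a density and its derivatives, which excludes our integrand. The closest work on nonsmooth functionals is that of Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020) on the $L_1$ norm of a signal in white noise, and that of Han, Jiao, Weissman and Wu (2020) on the entropy of densities that may vanish, where the upper bounds require smoothness at most two. We borrow the moment matching method of these papers.

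## 2. Main result.

Fix $s>2$, let $k=\lceil s\rceil-1$, and set

$$[g]_s=\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{s-k}} .$$

The class $\mathcal F(s,L)$ consists of the densities that vanish off $[0,1]$, have $k$ derivatives on the real line, and satisfy $[f]_s\le L$. For its members, $f,f',\ldots,f^{(k)}$ are all bounded by $L$. Let $L_s$ be the infimum of the $L$ for which the class is nonempty. The minimax risk of a functional $\Theta$ is

$$R_n(\Theta)=\inf_{\Theta_n}\ \sup_{f\in\mathcal F(s,L)}\mathbf E_f|\Theta_n-\Theta(f)| ,$$

where $\Theta_n$ ranges over all measurable functions of $X_1,\ldots,X_n$.

THEOREM 1. *Let $s>2$, $L>L_s$, and*

$$r=\begin{cases}(s-2)/5&\text{if }2<s\le4,\\[2pt] s/(2s+2)&\text{if }s\ge4.\end{cases}$$

*There are positive constants $c,C$, depending on $s$ and $L$, such that for $\Theta\in\{Q,U\}$ and all large $n$,*

$$\frac{c\,n^{-r}}{\log^2n}\le R_n(\Theta)\le C\Big(\frac{\log n}n\Big)^r .$$

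REMARK 1. THE TWO REGIMES. Both lower bounds come from regions of low density. For $s\ge4$, they use bumps that receive about one observation each. For $s<4$, they use ripples on a very low plateau. The ripples have width about $n^{-1/5}$, the scale at which the noise in an estimate of $f''$ is as large as the term $N\sqrt f$ in the definition of $Q$. □

REMARK 2. THE SMOOTHING FACTOR. On our class, $U$ stays in a compact subset of $(0,\infty)$. Theorem 1 therefore also gives the minimax relative error for estimating $(2\alpha U(f)/\beta)^{2/5}n^{-1/5}$. Note that $r<1/2$ for all $s$, whereas $\int f''^2$ can be estimated at the rate $n^{-1/2}$ when $s>17/4$. We make no claim about the exact minimizer of the expected error for finite $n$. □

## 3. Comparison with the surrogate.

The functional $B$ arises from minimizing the upper bound $\sqrt{2/\pi}\,u^{-1/5}S+u^{4/5}V$. The minimizer is $U_B=S/(\sqrt{8\pi}\,V)$.

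THEOREM 2. *Let $s>2$, $L>L_s$ and $q=(s-2)/(2s+1)$. There are positive constants $c,C$, depending on $s$ and $L$, such that for $\Theta\in\{B,U_B\}$ and all large $n$,*

$$\frac{c\,n^{-q}}{\log n}\le R_n(\Theta)\le C\Big(\frac{\log n}n\Big)^q .$$

This adapts the result of Lepski, Nemirovski and Spokoiny (1999) to the second derivative of a density. Its interest lies in the comparison: $q<r$ for every $s>2$, so $R_n(Q)/R_n(B)$ tends to zero at a polynomial rate.

The lower bound in Theorem 2 is obtained near a density with a flat piece, which one might consider atypical. The next result applies near every density in the interior of the class.

THEOREM 3. *Let $s>2$ and $L_s<L'<L$. There are positive constants $c,C,n_0$, depending only on $s,L',L$, with the following property. For every $n\ge n_0$ and every $f\in\mathcal F(s,L')$, there is an $f^\sharp\in\mathcal F(s,L)$ with $\sup|f^\sharp-f|\le Cn^{-s/(2s+1)}$ such that, for $\Theta\in\{B,U_B\}$ and every estimate $\Theta_n$,*

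$$\max_{g\in\{f,f^\sharp\}}\mathbf E_g|\Theta_n-\Theta(g)|\ge c\,n^{-(s-1)/(2s+1)} .$$

We have $r>(s-1)/(2s+1)$ exactly when $s>2+\sqrt{5/2}=3.58\ldots$. In that range, $Q$ can be estimated over the whole class more accurately than $B$ can be estimated over the pair $\{f,f^\sharp\}$. For example, at $s=4$ the exponent for $Q$ is $2/5$. The exponent for $B$ is $2/9$ globally and at most $1/3$ locally.

REMARK 3. SCOPE. These results concern statistical accuracy only. Our estimates use $s$ and $L$ and are not designed for fast computation. The exact powers of the logarithm in Theorems 1 and 2 remain undetermined. □

## 4. The integrand and the minimization.

We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on $s$, $L$ and fixed auxiliary functions, and $x\asymp y$ if $x\lesssim y\lesssim x$. Throughout, $n$ is large.

Call a function $\Gamma(v,b)$ *regular* if it is infinitely differentiable on $(0,\infty)\times\mathbb R$ and

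$$|\partial_v^i\partial_b^j\Gamma(v,b)|\le C_{ij}\,(v+b^2)^{(1-2i-j)/2},\qquad i,j\ge0. \tag{1}$$

The first derivatives of $\Gamma$ with respect to $\sqrt v$ and $b$ are then bounded. Hence $\Gamma$ extends continuously to $v=0$, with $\Gamma(0,0)=0$ and

$$|\Gamma(v,b)-\Gamma(v',b')|\lesssim|\sqrt v-\sqrt{v'}|+|b-b'| . \tag{2}$$

If $\Gamma$ is regular, so is $b\,\partial_b\Gamma$. So are $\Gamma^u(v,b)=\Gamma(v,ub)$ and its derivatives in $u$, with constants uniform over compact sets of $u>0$.

Put $\kappa=\sqrt{2/\pi}$ and

$$G(v,b)=\mathbf E|N\sqrt v-b|,\qquad H=b\,\partial_bG-G/5 .$$

LEMMA 1 (THE INTEGRANDS). *The functions $G$ and $H$ are regular. Moreover,*

- $G(v,0)=\kappa\sqrt v$ *and* $G(0,b)=|b|$;
- $H(v,0)=-\kappa\sqrt v/5$ *and* $H(0,b)=4|b|/5$;
- $4|b|/5-\kappa\sqrt v\le H(v,b)\le|b|-\kappa\sqrt v/5$.

PROOF. Since $G(\lambda^2v,\lambda b)=\lambda G(v,b)$ for $\lambda>0$, it suffices to bound each derivative on the curve $v+b^2=1$. The part with $v\ge1/2$ is compact. On the rest, $|b|\ge2^{-1/2}$ and $G=|b|+\sqrt v\,\xi(|b|/\sqrt v)$, where $\xi(t)=\mathbf E|N-t|-t$. The function $\xi$ and all its derivatives decay faster than any power as $t\to\infty$. This proves (1) for $G$, and hence for $H$.

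Direct calculation gives $G=b\,\partial_bG+\kappa\sqrt v\,e^{-b^2/(2v)}$, so that $H=\frac45G-\kappa\sqrt v\,e^{-b^2/(2v)}$. The listed properties follow, using $G\ge\max(|b|,\kappa\sqrt v)$ and $|\partial_bG|\le1$. □

Define

$$T_u(f)=\int G(f,uf''),\qquad D_u(f)=\int H(f,uf''),\qquad I=[L^{-3/2}/10,\ 1].$$

LEMMA 2 (THE MINIMIZATION). *For $f\in\mathcal F(s,L)$, we have $L^{-1/2}\le S(f)\le1$ and $1\le V(f)\le L$. The function $u^{-1/5}T_u(f)$ has a unique minimizer $U(f)$. It lies in the interior of $I$ and is the only zero of $u\mapsto D_u(f)$. On $I$, $\partial_uD_u(f)$ is bounded below by a positive constant depending only on $L$.*

PROOF. We have $1\le\sup f\le L$, and thus $\sup f'\ge1$. The bounds on $S$ and $V$ follow. The derivative of $u^{-1/5}T_u$ is $u^{-6/5}D_u$. As $T_u$ is convex in $u$,

$$\partial_uD_u=u\,\partial_u^2T_u+\tfrac45\partial_uT_u\ge\tfrac45\int|f''|\,\mathbf P\{|N|\sqrt f\le u|f''|\}\ge\tfrac25\,\mathbf P\Big\{|N|\le\frac u{2\sqrt L}\Big\}.$$

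The last step uses $\int_{|f''|\ge1/2}|f''|\ge1/2$. By Lemma 1, $D_u$ has a zero between $\kappa S/(5V)$ and $5\kappa S/(4V)$. Both numbers lie in the interior of $I$. □

In particular, on the rectangle containing $(S,V)$, both $B$ and $U_B$ are smooth functions of $(S,V)$ whose derivative in $V$ is bounded away from zero.

## 5. Proof of the lower bounds in theorems 1 and 2.

Let $d=\lceil\log n\rceil$. The next lemma is a version of the moment matching argument of Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011).

LEMMA 3. *Suppose that $f_\theta=f_*+\sum_{j=1}^m\theta_jw_j$ belongs to $\mathcal F(s,L)$ for all $\theta\in[-1,1]^m$. Here $f_*$, $m$ and the $w_j$ may depend on $n$, the $w_j$ have disjoint supports, $d^3\le m\le n$, and $n\int w_j^2/f_*\le C_0$ for a constant $C_0$. Suppose also that, uniformly in $\theta$,*

$$\Theta(f_\theta)=t_n+a_n\Big(\frac1m\sum_{j=1}^m\chi(\theta_j)+o(1/d)\Big),$$

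*where $\chi(t)=|t|$ or $\chi(t)=\sqrt{1+t}+\sqrt{2-t}$. Then $R_n(\Theta)\ge c|a_n|/d$ for some $c>0$ and all large $n$.*

PROOF. By Bernstein (1914), the uniform distance on $[-1,1]$ from $|t|$ to the polynomials of degree at most $d$ is at least a constant times $1/d$. The substitution $1+t=2y^2$ gives the same for $\sqrt{1+t}$. The Taylor polynomial of $\sqrt{2-t}$ has error $O(2^{-d})$. Thus both choices of $\chi$ are at distance at least $c/d$ from these polynomials. By the Hahn-Banach and Riesz theorems, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $d$ moments and

$$\gamma:=\int\chi\,d\nu_1-\int\chi\,d\nu_0\ge c/d .$$

Let $P_i$ be the law of the sample when the $\theta_j$ are independent with law $\nu_i$. We pass from $P_0$ to $P_1$ by changing the law of one coordinate at a time. Fix all coordinates but the $j$-th. Let $\tilde f$ be the density with $\theta_j=0$, and let $z=w_j/\tilde f$, with $0/0=0$. The likelihood ratio of the sample with respect to $\tilde f$ is

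$$\prod_{l=1}^n(1+\theta_jz(X_l))=\sum_{i=0}^n\theta_j^i\,e_i ,$$

where $e_i$ is the $i$-th elementary symmetric polynomial in $z(X_1),\ldots,z(X_n)$. Under $\tilde f$, the $z(X_l)$ have mean zero. Hence the $e_i$ are orthogonal, and

$$\mathbf Ee_i^2=\binom ni\Big(\int w_j^2/f_*\Big)^i\le C_0^i/i! .$$

The terms with $i\le d$ cancel when we integrate against $\nu_1-\nu_0$. By the Cauchy-Schwarz inequality and summation over $j$, the total variation distance between $P_0$ and $P_1$ is at most

$$m\Big(\sum_{i>d}C_0^i/i!\Big)^{1/2}\to0 .$$

Since $m\ge d^3$, Chebyshev's inequality shows that under the $i$-th prior, $\Theta(f_\theta)$ is within $|a_n|\gamma/4$ of $t_n+a_n\int\chi\,d\nu_i$ with probability tending to one. Given $\Theta_n$, consider the test that picks the nearer of these two values. Its error probabilities sum to at least $1-o(1)$. So under one of the priors, $|\Theta_n-\Theta(f_\theta)|\ge|a_n|\gamma/4$ with probability at least $1/2-o(1)$. □

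As $L>L_s$, a slight contraction of a member of a smaller ball gives a density $f_0\in\mathcal F(s,L)$ with $[f_0]_s<L$ and support in $[0,x_*]$ for some $x_*<1$. We keep $f_0$ fixed in this section.

LEMMA 4 (SMALL PERTURBATIONS). *Let $\Theta\in\{Q,U\}$. There is a regular $\Gamma$, with $\Gamma(v,0)=c_1\sqrt v$, $\Gamma(0,b)=c_2|b|$ and $c_1c_2\ne0$, for which the following holds. Suppose that $g\ge0$ is smooth and supported in $(x_*,1)$, that $\sqrt g+|g''|\lesssim a$, and that $f=(1-\int g)f_0+g$ belongs to $\mathcal F(s,L)$. Then, as $a\to0$,*

$$\Theta(f)=\Theta(f_0)+\int\Gamma(g,g'')+O(a^2).$$

PROOF. We have $\int g=O(a^2)$. By (2), uniformly on $I$,

$$T_u(f)=T_u(f_0)+T_u(g)+O(a^2),\qquad D_u(f)=D_u(f_0)+D_u(g)+O(a^2).$$

The terms $T_u(g)$, $D_u(g)$ and their derivatives in $u$ are $O(a)$. Put $u_0=U(f_0)$ and $u_1=U(f)$. Then $D_{u_1}(f_0)=O(a)$, so $u_1-u_0=O(a)$ by Lemma 2. Let $d_0>0$ be the derivative of $D_u(f_0)$ at $u_0$. Taylor expansion at $u_0$ yields

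$$0=d_0(u_1-u_0)+D_{u_0}(g)+O(a^2),\qquad Q(f)=Q(f_0)+u_0^{-1/5}T_{u_0}(g)+O(a^2).$$

Take $\Gamma=-H^{u_0}/d_0$ for $U$ and $\Gamma=u_0^{-1/5}G^{u_0}$ for $Q$, and apply Lemma 1. □

Fix a compact interval $\Omega\subset(x_*,1)$ of positive length, and a smooth $\zeta\ge0$ that is supported in $(x_*,1)$ and equals one on $\Omega$. Fix a nonzero smooth $\omega\ge0$ supported in $(0,1/2)$. Divide $\Omega$ into $m$ cells of length $h$ with left endpoints $x_j$, and put

$$\omega_j(x)=\omega\Big(\frac{x-x_j}h\Big),\qquad\tilde\omega_j(x)=\omega_j(x-h/2).$$

These $2m$ bumps have disjoint supports. Any linear combination of them with bounded coefficients has $[\,\cdot\,]_s\lesssim h^{-s}$. In each of the three constructions below, $w_j=\delta(\omega_j-\tilde\omega_j)$ for some $\delta>0$, and $d^3\le m\le n$. In the first two, $f_\theta=(1-\int g_\theta)f_0+g_\theta$, where $\int g_\theta$ does not depend on $\theta$.

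PROOF OF THE LOWER BOUND IN THEOREM 1 FOR $s\ge4$. Take $h\asymp(d^3/n)^{1/(s+1)}$, $\delta=h^s/d^3$, $a=\sqrt\delta$, and

$$g_\theta=\delta\sum_j\big((1+\theta_j)\omega_j+(2-\theta_j)\tilde\omega_j\big).$$

Then $[g_\theta]_s\to0$, so $f_\theta\in\mathcal F(s,L)$. Also $n\int w_j^2/f_*\lesssim n\delta h\lesssim1$. We have $\sqrt{g_\theta}\lesssim a$ and

$$|g_\theta''|\lesssim\delta/h^2=a\,h^{s/2-2}d^{-3/2}=o(a/d).$$

By Lemma 4 and (2),

$$\Theta(f_\theta)=\Theta(f_0)+c_1a|\Omega|\Big(\int\sqrt\omega\Big)\frac1m\sum_j\big(\sqrt{1+\theta_j}+\sqrt{2-\theta_j}\big)+o(a/d).$$

Lemma 3 gives a lower bound of order $a/d\asymp n^{-r}d^{3r-5/2}$. This exceeds $n^{-r}d^{-2}$ because $r\ge2/5$. □

PROOF OF THE LOWER BOUND IN THEOREM 1 FOR $2<s<4$. Let $\eta>0$ be a small constant. Take $h\asymp n^{-1/5}d^{-1/2}$, $\delta=\eta h^s$, $a=\delta/h^2$, $\lambda=a^2d^{-5/2}$, and

$$g_\theta=\lambda\zeta+\sum_j\theta_jw_j .$$

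Since $\delta/\lambda=h^{4-s}d^{5/2}/\eta\to0$, we have $0\le g_\theta\lesssim\lambda$. For $\eta$ small enough, $f_\theta\in\mathcal F(s,L)$. Moreover,

$$n\int w_j^2/f_*\lesssim n\delta^2h/\lambda=nh^5d^{5/2}\lesssim1 .$$

This time $|g_\theta''|\lesssim a$, while $\sqrt{g_\theta}$ and $\lambda\zeta''$ are $o(a/d)$. By Lemma 4 and (2),

$$\Theta(f_\theta)=\Theta(f_0)+2c_2a|\Omega|\Big(\int|\omega''|\Big)\frac1m\sum_j|\theta_j|+o(a/d).$$

Lemma 3 gives a lower bound of order $a/d\asymp n^{-r}d^{-s/2}\ge n^{-r}d^{-2}$. □

PROOF OF THE LOWER BOUND IN THEOREM 2. Let $f_*=(1-\lambda\int\zeta)f_0+\lambda\zeta$, where $\lambda>0$ is now a constant so small that $f_*$ is a density with $[f_*]_s<L$. Take $h\asymp n^{-1/(2s+1)}$, $\delta=\eta h^s$ with $\eta$ small, and $a=\delta/h^2\asymp n^{-q}$. Then $f_\theta=f_*+\sum\theta_jw_j\in\mathcal F(s,L)$ and $n\int w_j^2/f_*\lesssim1$. As $f_*=\lambda$ on $\Omega$,

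$$S(f_\theta)=S(f_*)+O(\delta),\qquad V(f_\theta)=V(f_*)+2a|\Omega|\Big(\int|\omega''|\Big)\frac1m\sum_j|\theta_j| .$$

Linearizing $B$ or $U_B$ in $V$ leaves an error $O(a^2+\delta)=o(a/d)$. Now apply Lemma 3. □

## 6. Proof of the upper bounds in theorems 1 and 2.

We may assume that there are $2n$ observations. The first $n$ give a pilot estimate, and the others give a linear correction, as is customary for smooth functionals (Birgé and Massart, 1995). The work lies in showing that the pilot becomes accurate enough near the singularity of the integrand.

Put

$$\epsilon=\frac{\log n}n,\qquad\tau=\epsilon^r,\qquad h_0=\epsilon^{1/\max(5,\,s+1)} .$$

Checking $s\le4$ and $s\ge4$ separately, one finds

$$\epsilon\le h_0^5,\qquad\epsilon\tau^2=h_0^{2s+1},\qquad\max\big(h_0^{s-2},\ h_0^{s/2},\ \sqrt{\epsilon/h_0}\big)\le\tau . \tag{3}$$

For probability measures, or their densities, let

$$\operatorname{dist}(\mu,\nu)=\sup_A\big|\sqrt{\mu(A)}-\sqrt{\nu(A)}\big| ,$$

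where $A$ ranges over all intervals. Let $\mu$ be the law of $X_1$, and $\mu_n$ the empirical measure of the first $n$ observations. The two relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give

$$\mathbf P\Big\{\sup_A\frac{|\mu_n(A)-\mu(A)|}{\sqrt{\max(\mu_n(A),\mu(A))}}>t\Big\}\le8(2n+1)^2e^{-nt^2/4}.$$

Hence the event $\mathcal E=\{\operatorname{dist}(f,\mu_n)\le4\sqrt\epsilon\}$ has probability $1-O(n^{-2})$, uniformly in $f$.

Fix a sequence that is $L_1$-dense in $\mathcal F(s,L)$. Let $\hat f$ be its first member with $\operatorname{dist}(\hat f,\mu_n)\le5\sqrt\epsilon$. If there is none, take the first member of the sequence. Since $\operatorname{dist}^2$ is at most the $L_1$ distance, a suitable member exists on $\mathcal E$, and then $\operatorname{dist}(f,\hat f)\le9\sqrt\epsilon$. Write

$$\Delta=f-\hat f,\qquad m_h(x)=\frac1h\int_{x-h}^{x+h}\hat f .$$

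LEMMA 5 (THE PILOT). *On $\mathcal E$, for all $x$ and all $h>0$,*

$$|\Delta(x)|+h^2|\Delta''(x)|\lesssim h^s+\sqrt{\epsilon\,m_h(x)/h}+\epsilon/h .$$

PROOF. For each interval $A\subset[x-h,x+h]$, we have $|\int_A\Delta|\le18\sqrt{\epsilon h\,m_h(x)}+81\epsilon$. On $[-1,1]$, the function $y\mapsto\Delta(x+hy)$ is within $O(h^s)$ of its Taylor polynomial $P$ of degree $k$ at zero. On the finite-dimensional space of such polynomials, the supremum of $|\int_AP|$ over intervals $A\subset[-1,1]$ is a norm. It therefore dominates a constant times $|P(0)|+|P''(0)|$. □

Next we smooth the pilot and lift it off zero. Let $\varphi$ be a smooth compactly supported function with integral one and vanishing moments of orders $1,\ldots,k$. Put $\varphi_h(x)=\varphi(x/h)/h$ and

$$g=\hat f*\varphi_{h_0}+C_1\tau^2 .$$

By Taylor's formula and (3), for a large enough constant $C_1$ we have, on the whole line,

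$$\tau^2\le g-\hat f\lesssim\tau^2,\qquad|g''-\hat f''|\lesssim\tau, \tag{4}$$

$$|g'''|\lesssim\max(1,h_0^{s-3}),\qquad|g''''|\lesssim M:=\max(1,h_0^{s-4}). \tag{5}$$

The distance to the singularity is measured by

$$\rho=\sqrt{g+(g'')^2}.$$

By (4), $\tau\le\rho\lesssim1$, $\hat f\le\rho^2$ and $|\hat f''|\lesssim\rho$.

LEMMA 6 (THE SQUARE ROOT). *On $\mathcal E$,*

$$\int_0^1\big|\sqrt f-\sqrt{\hat f}\big|+\int_0^1\big|\sqrt f-\sqrt g\big|\lesssim\tau,\qquad\int_0^1\frac fg\lesssim\log n .$$

PROOF. Put $h_1=\epsilon^{1/(s+1)}$, so that $\epsilon/h_1=h_1^s\le\tau^2$. Cover $[0,1]$ by at most $2/h_1$ intervals of length $h_1$, and let $A$ be one of them. Adding a multiple of $h_1^s$ to a Taylor polynomial of $\hat f$, we obtain a polynomial $P$ of degree at most $k$ with

$$h_1^s\le P-\hat f\lesssim h_1^s$$

at all points within distance $h_1$ of $A$. For $x\in A$, take the distance from $x$ to the nearest complex zero of $P$ (infinite if there is none), and let $\ell(x)$ be its truncation to $[h_1^s,h_1]$.

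We claim that $\hat f(y)\lesssim\hat f(x)+h_1^s$ whenever $|y-x|\le\ell(x)$. If $\ell(x)=h_1^s$, this follows from $|\hat f'|\le L$. Otherwise every zero $z$ satisfies $|y-z|\le2|x-z|$, so $P(y)\le2^kP(x)$, and the claim follows again.

Put $t=\sqrt{\epsilon/\ell(x)}$, and note that $t^2\ge h_1^s$. Lemma 5 with $h=\ell(x)$ gives $|\Delta(x)|\lesssim t\sqrt{\hat f(x)}+t^2$. Considering the cases $\hat f(x)\ge t^2$ and $\hat f(x)<t^2$, we deduce

$$\big|\sqrt{f(x)}-\sqrt{\hat f(x)}\big|\lesssim\sqrt{\epsilon/\ell(x)} .$$

Now

$$\frac1{\ell(x)}\le\frac1{h_1}+\sum_z\frac1{\max(|x-\operatorname{Re}z|,\,h_1^s)},$$

where the sum is over the at most $k$ zeros of $P$. Thus $\int_A\ell^{-1/2}\lesssim\sqrt{h_1}$ and $\int_A\ell^{-1}\lesssim\log n$. Summing over the intervals gives

$$\int_0^1\big|\sqrt f-\sqrt{\hat f}\big|\lesssim\tau,\qquad\int_0^1\big(\sqrt f-\sqrt{\hat f}\big)^2\lesssim\tau^2\log n .$$

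The remaining assertions follow from (4) and $f\le2\hat f+2(\sqrt f-\sqrt{\hat f})^2$. □

PROOF OF THE UPPER BOUND IN THEOREM 2. Use $B(\hat f)$ and $U_B(\hat f)$. On $\mathcal E$, Lemma 5 with $h=\epsilon^{1/(2s+1)}$ and $m_h\le2L$ gives $|V(\hat f)-V(f)|\lesssim\epsilon^q$. Lemma 6 gives $|S(\hat f)-S(f)|\lesssim\tau\le\epsilon^q$. Both functionals are Lipschitz in $(S,V)$, and off $\mathcal E$ the errors are bounded. □

LEMMA 7 (THE REMAINDER). *On $\mathcal E$, we have $(f''-g'')^2/\rho\lesssim\tau$ everywhere.*

PROOF. Fix $x$, write $\rho=\rho(x)$, and take $h=(\epsilon\rho^2)^{1/(2s+1)}$. By (3), $h_0\le h\le1$. The odd Taylor terms cancel in $m_h(x)$, so

$$m_h(x)\lesssim\hat f(x)+h^2|\hat f''(x)|+h^{\min(s,4)}\lesssim\rho^2+h^{\min(s,4)} .$$

By Lemma 5,

$$|\Delta''(x)|\lesssim h^{s-2}+\rho\sqrt{\epsilon/h^5}+h^{\min(s,4)/2}\sqrt{\epsilon/h^5}+\epsilon/h^3 .$$

The second term equals $h^{s-2}$. We bound the last two using (3). If $s<4$, the third term is at most $h^{s/2}\le h^{s-2}$. If $s\ge4$, it equals $\sqrt{\epsilon/h}\le\tau$. The fourth term is at most $\sqrt{\epsilon/h}\le\tau$. With (4), we obtain $|f''-g''|\lesssim\tau+(\epsilon\rho^2)^q$, and therefore

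$$\frac{(f''-g'')^2}\rho\lesssim\tau+\epsilon^{2q}\rho^{4q-1}.$$

The last term is monotone in $\rho$, so it suffices to check the ends of the range $\tau\le\rho\lesssim1$. At $\rho=\tau$, it equals $h_0^{2(s-2)}/\tau\le\tau$. At the other end, it is $O(\epsilon^{2q})$. Finally, $2q\ge r$, because $2q\ge(s-2)/5$ for $s\le9/2$ and $2q\ge1/2$ for $s\ge9/2$. □

The next proof uses a classical bound on the odd derivatives of a nonnegative function, familiar from Fefferman and Phong (1978).

LEMMA 8 (THE LINEAR TERM). *If $\Gamma$ is regular and $p=(\partial_b\Gamma)(g,g'')$, then $\rho|p''|\lesssim\tau/\sqrt\epsilon$.*

PROOF. By the chain rule, (1) and (5),

$$\rho|p''|\lesssim\frac{g'^2}{\rho^3}+\frac{|g'g'''|}{\rho^2}+\frac{g'''^2}\rho+\frac{|g''|}\rho+|g''''|\lesssim\frac{g'^2}{\rho^3}+\frac{g'''^2}\rho+M .$$

As $g(x\pm t)\ge0$, Taylor's formula gives

$$|tg'+t^3g'''/6|\lesssim g+t^2|g''|+Mt^4 .$$

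Apply this at $t_0=\rho^{1/2}M^{-1/4}$ and at $2t_0$. The right side is $O(\rho^2)$ both times, so $t_0|g'|+t_0^3|g'''|\lesssim\rho^2$. That is,

$$g'^2/\rho^3\lesssim M^{1/2},\qquad g'''^2/\rho\lesssim M^{3/2}.$$

If $s\ge4$, then $M=1\le\tau/\sqrt\epsilon$, and we are done. If $s<4$, then $\tau/\sqrt\epsilon=Mh_0^{-1/2}$, which is at least $M^{3/2}$ when $s\ge3$. For $s<3$, we use (5) instead to get $g'''^2/\rho\lesssim h_0^{2s-6}/\tau=M$. □

PROOF OF THE UPPER BOUND IN THEOREM 1. For regular $\Gamma$, with $p$ as in Lemma 8, define

$$Z_n(\Gamma)=\int_0^1\big(\Gamma(g,g'')-pg''\big)+\frac1n\sum_{i=n+1}^{2n}p''(X_i),\qquad\operatorname{err}(\Gamma)=Z_n(\Gamma)-\int_0^1\Gamma(f,f'').$$

Let $\mathbf E'$ denote expectation given the first $n$ observations, and assume that $\mathcal E$ holds. Since $f$ and $f'$ vanish at $0$ and $1$, we have $\int p''f=\int pf''$. Hence

$$\mathbf E'Z_n(\Gamma)=\int_0^1\big(\Gamma(g,g'')+p\,(f''-g'')\big).$$

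By (2) and Lemma 6, replacing $\Gamma(f,f'')$ by $\Gamma(g,f'')$ changes its integral over $[0,1]$ by $O(\tau)$. Furthermore,

$$\big|\Gamma(g,f'')-\Gamma(g,g'')-p\,(f''-g'')\big|\lesssim(f''-g'')^2/\rho .$$

Indeed, if $|f''-g''|\le\rho/2$, then $\sqrt{g+b^2}\ge\rho/2$ for all $b$ between $g''$ and $f''$, and we use (1) for $\partial_b^2\Gamma$. Otherwise we use the boundedness of $\partial_b\Gamma$. Lemma 7 now gives $|\mathbf E'\operatorname{err}(\Gamma)|\lesssim\tau$.

By Lemmas 8 and 6, the conditional variance is at most

$$\frac1n\int fp''^2\lesssim\frac{\tau^2}{n\epsilon}\int_0^1\frac fg\lesssim\tau^2 .$$

Thus $\mathbf E'|\operatorname{err}(\Gamma)|\lesssim\tau$, with a constant that depends on $\Gamma$ only through finitely many of the $C_{ij}$. As $\operatorname{err}$ is linear in $\Gamma$, we also get

$$\mathbf E'\sup_{u\in I}|\operatorname{err}(\Gamma^u)|\le\mathbf E'|\operatorname{err}(\Gamma)|+\int_I\mathbf E'|\operatorname{err}(\partial_u\Gamma^u)|\,du\lesssim\tau . \tag{6}$$

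Let $Q_n$ be $\min_{u\in I}u^{-1/5}Z_n(G^u)$, truncated to the interval $[0,L+1]$, which contains $Q(f)$. Let $U_n$ be the smallest minimizer of $|Z_n(H^u)|$ over $I$. By Lemma 2,

$$|Q_n-Q(f)|\lesssim\sup_{u\in I}|\operatorname{err}(G^u)|,\qquad|U_n-U(f)|\lesssim|D_{U_n}(f)|\le2\sup_{u\in I}|\operatorname{err}(H^u)| .$$

On $\mathcal E$, apply (6). Off $\mathcal E$, both errors are bounded, and this event has probability $O(n^{-2})$. The proof of Theorem 1 is complete. □

## 7. Proof of theorem 3.

We perturb $f$ near its point of steepest ascent. Let $\mathcal W$ be the set of smooth $w$ with compact support in $(-1,1)$, $\int w=0$ and $[w]_s\le L-L'$. Let $\mathcal Z$ be the set of functions $z$ on $[-1,1]$ such that $z^{(k-2)}$ is Hölder with exponent $s-k$ and constant $L$, and

$$\int_0^1z\le0\le\int_{-1}^0z . \tag{7}$$

Put $F(z,w)=\int_{-1}^1(|z+w''|-|z|)$.

LEMMA 9. $\inf_{z\in\mathcal Z}\sup_{w\in\mathcal W}F(z,w)>0$.

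PROOF. Suppose not. Since $0\in\mathcal W$, there are $z_j\in\mathcal Z$ with $\sup_wF(z_j,w)\to0$. Each $z_j$ is a polynomial of degree at most $k-2$ plus a remainder from a bounded equicontinuous family. We will use the inequality

$$F(z,w)\ge\int\operatorname{sign}(z)\,w'' ,$$

with $\operatorname{sign}(0)=0$. After passing to a subsequence, there are two cases.

If the $z_j$ are uniformly bounded, we may assume that they converge uniformly to some $z$. Then $F(z,w)\le0$ for all $w\in\mathcal W$. This rules out $z\equiv0$, and it gives $\int\operatorname{sign}(z)w''\le0$.

If $\sup|z_j|\to\infty$, we may assume that $z_j/\sup|z_j|$ converges uniformly to a nonzero polynomial $z$. Then $\operatorname{sign}(z_j)\to\operatorname{sign}(z)$ almost everywhere, and again $\int\operatorname{sign}(z)w''\le0$ for all $w\in\mathcal W$.

In both cases $z$ is continuous, is not identically zero, and satisfies (7). The set $\mathcal W$ is symmetric and contains a positive multiple of the derivative of every test function on $(-1,1)$. So the third distributional derivative of $\operatorname{sign}(z)$ vanishes, and $\operatorname{sign}(z)$ agrees almost everywhere with a polynomial. As it takes at most three values, that polynomial is constant. Hence $z>0$ almost everywhere or $z<0$ almost everywhere. Either possibility contradicts (7). □

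PROOF OF THEOREM 3. Constants may now depend on $L'$ as well. Let $x_0$ maximize $f'$, so that $f'(x_0)\ge1$. From

$$0\le f(x_0-1/L)\le f(x_0)-1/L+1/(2L)$$

we get $f(x_0)\ge1/(2L)$. Put $h=n^{-1/(2s+1)}$. For large $n$, uniformly in $f$, we have $f\ge1/(4L)$ on $[x_0-h,x_0+h]$.

The function $z(y)=h^{2-s}f''(x_0+hy)$ belongs to $\mathcal Z$, because the maximality of $f'(x_0)$ gives (7). By Lemma 9, there is a $w\in\mathcal W$ with $F(z,w)\ge c$, where $c>0$ does not depend on $f$ or $n$. Define

$$f^\sharp(x)=f(x)+h^sw\Big(\frac{x-x_0}h\Big).$$

The members of $\mathcal W$ are uniformly bounded. Thus $\sup|f^\sharp-f|\lesssim h^s$, and $f^\sharp\in\mathcal F(s,L)$ for large $n$. Furthermore,

$$V(f^\sharp)-V(f)=h^{s-1}F(z,w)\ge c\,h^{s-1},\qquad|S(f^\sharp)-S(f)|\lesssim h^{s+1}.$$

It follows that $|\Theta(f^\sharp)-\Theta(f)|\ge c'h^{s-1}$ for both functionals, with $c'>0$.

Let $P$ and $P^\sharp$ be the joint densities of the sample under $f$ and $f^\sharp$. We have $\int(\sqrt{f^\sharp}-\sqrt f)^2\lesssim h^{2s+1}=1/n$. By Le Cam's inequality,

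$$\int\min(P,P^\sharp)\ge\frac12\Big(\int\sqrt{ff^\sharp}\Big)^{2n}\ge c''>0 .$$

The sum of the two risks is at least $|\Theta(f^\sharp)-\Theta(f)|\int\min(P,P^\sharp)$, which proves the theorem. □
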